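\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\PR}{\mathcal{P}_2(\R)}
\newcommand{\PI}{\mathcal{P}([0,1])}
\newcommand{\PQ}{P_{\cQ}}
\newcommand{\td}{\widetilde d}
\newcommand{\ts}{\widetilde\sigma}
\newcommand{\tL}{\widetilde\Lambda}
\newcommand{\bl}{\bm\lambda}
\newcommand{\one}{\bm 1}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\bary}{\operatorname{Bar}^{\bl}(\mu_0,\dots,\mu_N)}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
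\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title[On the size of the weights of signed barycenters]{On the size of the weights of signed barycenters\\ in one-dimensional Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how the approximation power of signed barycenters in one-dimensional $2$-Wasserstein space depends on the size of their weights. With no bound on the weights, we show that the signed barycentric $N$-width of every compact set is zero for $N\ge2$. We therefore consider measures on $[0,1]$ and weights of $\ell^1$ norm at most $L$, so that $L=1$ gives classical barycenters. The best uniform error with $N+1\ge4$ measures is of order $(NL)^{-1/2}+(N\log 2L)^{-1}$, up to a factor $\log^3 2L$ in general and up to constants for $L\ge N^{26}$. We then find the exact rate that a decay $N^{-\alpha}$, $\alpha\ge1/2$, of this width guarantees for the signed greedy algorithm. The optimal exponent is $\alpha$ for $L=1$, it is $2\alpha/(2\alpha+1)$ for every finite $L>1$, and it is $1/2$ for $L=\infty$.
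\end{abstract}

\maketitle

\section{Introduction}

A reduced-order model replaces a compact set $\cT$ of solutions of a parametrized equation by a family with few parameters. For linear models the benchmark is the Kolmogorov $N$-width, and in Hilbert spaces a greedy choice of snapshots reproduces its algebraic decay \cite{BCDDPW}. This width decays slowly when transport dominates, which led Ehrlacher, Lombardi, Mula and Vialard \cite{ELMV} to use Wasserstein barycenters in place of linear combinations.

Let $\PR$ be the space of probability measures on $\R$ with finite second moment, with the Wasserstein distance $W_2$, and let $\tL_N=\{\bl\in\R^{N+1}:\sum_i\lambda_i=1\}$. The \emph{signed barycenter} $\bary$ is the minimizer over $\PR$ of $\nu\mapsto\sum_i\lambda_iW_2(\nu,\mu_i)^2$. It is \emph{classical} if all weights are nonnegative. The signed $N$-width of a compact set $\cT\subset\PR$ is
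\[
 \td_N(\cT)\coloneqq\inf_{\mu_0,\dots,\mu_N\in\PR}\ \sup_{\nu\in\cT}\ \inf_{\bl\in\tL_N}W_2\bigl(\nu,\bary\bigr),
\]
and the classical width $d_N(\cT)$ is defined in the same way with nonnegative weights.

Dusson, Marcati and Penka \cite{DMP} compared these widths with the error $\ts_N$ of the greedy algorithm that uses signed barycenters. They proved that $\ts_N$ inherits the algebraic decay of $d_N$. They also constructed a compact set with $\td_5=0$ on which $\ts_N$ decays at best logarithmically. The next example shows that the vanishing of the signed width does not depend on the choice of the set.

\subsection{A motivating example}\label{sec:example}
Quantile functions form the cone $\cQ$ of nondecreasing functions in $L^2(0,1)$. A signed barycenter is computed by forming the affine combination of the quantile functions, taking the greatest convex minorant of its primitive, and differentiating (Theorem~\ref{thm:formula}).

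Let $g_1,\dots,g_K\in\cQ$ be step functions of oscillation at most one, with primitives $G_k(t)=\int_0^tg_k$ and distinct means $b_k$. Suppose that $g_k$ jumps only in $\Gamma_k$, where the $\Gamma_k\subset(0,1)$ are finite and pairwise disjoint. Any finite family of measures on $[0,1]$ has this form after an arbitrarily small perturbation. Take $A\ge\max_{j\ne k}(b_j-b_k)^{-2}$. For $(x,y)\in\R^2$, let $F_{x,y}$ be the piecewise affine interpolant of the values $F_{x,y}(0)=0$, $F_{x,y}(1)=x$ and
\begin{equation}\label{eq:plane}
 F_{x,y}(t)=G_j(t)+(x-b_j)t+A\,t(1-t)\,(y-2b_jx+b_j^2),\qquad t\in\Gamma_j .
\end{equation}
The bound on the oscillation gives $-t(1-t)\le G_j(t)-b_jt\le0$. Hence, for $t\in\Gamma_j$,
\begin{equation}\label{eq:select}
 F_{b_k,b_k^2}(t)-G_k(t)=\bigl(G_j(t)-b_jt\bigr)-\bigl(G_k(t)-b_kt\bigr)+A\,t(1-t)(b_j-b_k)^2\ge0,
\end{equation}
with equality if $j=k$. So $G_k$ is the greatest convex minorant of $F_{b_k,b_k^2}$. Moreover, $F_{x,y}$ is affine in $(x,y)$, and it is convex in $t$ when $y$ is sufficiently negative. All the $g_k$, however many there are, are therefore signed barycenters of the same three measures.

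The weights in this example grow with $K$. Thus the number of measures alone does not measure the complexity of a signed barycentric model, and we are led to ask: \emph{how much approximation power do weights of a given size provide, and how much of it can a greedy algorithm recover?}

\subsection{Main contributions}
For $\cT\subset\PI$, let $\td_{N,L}(\cT)$ be the signed width with $\mu_i\in\PI$ and $\sum_i|\lambda_i|\le L$ (Definition~\ref{def:width}). We prove the following.
\begin{enumerate}[(i)]
\item Every compact set $\cT\subset\PR$ has $\td_2(\cT)=0$, and the index $2$ is the smallest possible (Theorem~\ref{thm:collapse}).
\item For $N\ge3$, the width $\td_{N,L}(\PI)$ is of order
\[
 \frac1{\sqrt{NL}}+\frac1{N\log 2L},
\]
up to a factor $\log^32L$, and up to constants if $L\ge N^{26}$ (Theorem~\ref{thm:tradeoff}). For instance, accuracy $\varepsilon$ requires $N$ of order $\varepsilon^{-2}$ with classical barycenters. With signed barycenters it is reached with $N$ and $L$ both of order $\varepsilon^{-1}$, up to logarithms. With four measures, the least admissible $\log L$ is of order $\varepsilon^{-1}$.
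\item For $\alpha\ge1/2$ and $1<L<\infty$, the implication
\begin{equation}\label{eq:impl}
 \sup_{N\in\N}N^\alpha\,\td_{N,L}(\cT)<\infty\implies\sup_{N\in\N}N^\beta\,\ts_N<\infty
\end{equation}
holds for all compact $\cT\subset\PI$ if and only if $\beta\le2\alpha/(2\alpha+1)$. The threshold is $\alpha$ for $L=1$ and $1/2$ for $L=\infty$ (Theorem~\ref{thm:greedy}). The counterexamples apply to every selection of snapshots, greedy or not.
\end{enumerate}

The closest earlier work is \cite{DMP}. We use its greedy theorem, and we borrow two of its ideas: a quadratic factor that selects the contact points of a convex minorant \cite[Prop.~4.10]{DMP}, and the lower bound coming from a missing breakpoint \cite[Lem.~4.5]{DMP}. The latter handles $L=1$ and $L=\infty$ in (iii). For $1<L<\infty$ we use a different obstruction, the anticoncentration of polynomials on the discrete cube.

The representational capacity of classical barycenters was studied in \cite{WMAM}, where the measures on $\{0,1\}$ are shown to generate a dense subset of $\PI$. For existence, uniqueness and duality of signed barycenters we refer to \cite{TVS,JZ,GNT}. That nonlinear widths need a stability constraint, and are then bounded below through metric entropy, is the principle behind stable manifold widths \cite{CDPW} and Lipschitz widths \cite{PW}. Our lower bound for the second term in (ii) follows it. Finally, the rates $N^{-1/2}$ and $N^{-1}$ are those of the Kolmogorov and Gelfand widths of the unit ball of $W^{1,1}$ in $L^2$, a gap that goes back to Kashin \cite{Kashin}. Accordingly, one of our constructions uses compressed sensing matrices.

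\subsection{Structure of the paper and notation}
Section~\ref{sec:2} collects facts about the projection onto $\cQ$. Section~\ref{sec:3} introduces the widths and proves (i). Statements (ii) and (iii) are proved in Section~\ref{sec:4}, with two auxiliary lemmas deferred to Appendix~\ref{sec:app}.

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the norm of $L^2(0,1)$, and $|\cdot|_p$ for the $\ell^p$ norm. The quantile functions of $\PI$ form the set $\cQ_1=\{q\in\cQ:0\le q\le1\}$, and we identify sets of measures with sets of quantile functions. Step functions have finitely many jumps, and $\|\phi\|_\BV$ is $|\phi(0+)|$ plus the total variation of $\phi$ on $(0,1)$. The primitives of $f,g,h$ that vanish at $0$ are $F,G,H$. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

\section{Signed barycenters and convex minorants}\label{sec:2}

The map sending $\mu$ to its quantile function is an isometry from $\PR$ onto $\cQ$. Let $\PQ$ be the metric projection of $L^2(0,1)$ onto this closed convex cone. It is nonexpansive.

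\begin{theorem}[{\cite[Th.~1.3]{TVS}, \cite[Th.~3.1]{NS}}]\label{thm:formula}
Let $\mu_0,\dots,\mu_N\in\PR$ have quantile functions $p_0,\dots,p_N$, and let $\bl\in\tL_N$. The signed barycenter exists, is unique, and has quantile function $\PQ(\sum_i\lambda_ip_i)$. For every $f\in L^2(0,1)$, the function $\PQ f$ is the derivative of the greatest convex minorant of $F$.
\end{theorem}

In particular, $\PQ$ preserves means and commutes with the maps $f\mapsto af+b$, $a>0$. We also need the following elementary consequences.

\begin{lemma}\label{lem:contact}
\begin{enumerate}[(i)]
\item If $f$ is a step function, so is $h=\PQ f$. At each jump point $t$ of $h$ we have $H(t)=F(t)$ and $h(t+)-h(t-)\le f(t+)-f(t-)$. In particular, $h$ jumps only where $f$ does.
\item If $f$ and $g\in\cQ$ are step functions, then $\PQ f=g$ if and only if
\begin{equation}\label{eq:contact}
 F\ge G\text{ on }[0,1],\quad\text{with equality at $1$ and at all jump points of }g.
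\end{equation}
\item If $u,v\in\cQ$, then $u-\PQ(u-v)\in\cQ$.
\end{enumerate}
\end{lemma}

\begin{proof}
The graph of $H$ is the lower boundary of the convex hull of the graph of $F$. It is therefore a polygonal line whose vertices, endpoints included, lie on the graph of $F$. At an interior vertex $t$, the inequality $F\ge H$ gives $f(t-)\le h(t-)$ and $h(t+)\le f(t+)$. This proves (i) and the necessity of \eqref{eq:contact}.

Conversely, under \eqref{eq:contact} every convex minorant of $F$ lies below $G$ at the vertices of $G$, hence everywhere. This proves (ii).

For step functions $u,v$, part (i) shows that the jumps of $\PQ(u-v)$ are at most those of $u$, which is (iii). The general case follows by averaging $u$ and $v$ over dyadic partitions and passing to the limit.
\end{proof}

The next lemma gives different functions disjoint sets of jump points. For $K,R\in\N$ set
\begin{equation}\label{eq:grids}
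 D=(K+1)R,\qquad\Gamma_k=\{j/R+k/D:\ j=0,\dots,R-1\},\quad k\in[K].
\end{equation}
These sets are pairwise disjoint, lie in $D^{-1}\Z$, and avoid $R^{-1}\Z$.

\begin{lemma}\label{lem:move}
Let $J\subset[0,1]$ be a closed interval with distinct endpoints in $R^{-1}\Z$. Let $q\in\cQ_1$ equal $0$ to the left of $J$ and $1$ to its right. For every $k\in[K]$ there is a convex combination $g$ of the functions $\one_{(t,1)}$, $t\in\Gamma_k\cap J$, with $\|q-g\|\le R^{-1/2}$.
\end{lemma}

\begin{proof}
Write $q=\int\one_{(t,1)}\,d\rho(t)$ with a probability measure $\rho$ on $J$, and move each $t$ to a nearest point of $\Gamma_k\cap J$. No point moves by more than $1/R$, so $\|q-g\|^2\le\|q-g\|_{L^1}\le1/R$.
\end{proof}

We will also use the entropy bound for monotone functions \cite[Th.~2.7.5]{VW}: for every $m\in\N$,
\begin{equation}\label{eq:net}
 \cQ_1\text{ contains a $1/m$-net $\mathcal N_m$ for $\|\cdot\|$ with }\#\mathcal N_m\le e^{Cm}.
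\end{equation}

\section{\texorpdfstring{$N$}{N}-widths with bounded weights and greedy schemes}\label{sec:3}

\subsection{Barycentric \texorpdfstring{$N$}{N}-width: bounded weights}

\begin{definition}[$N$-widths with bounded weights]\label{def:width}
For a compact set $\cT\subset\PI$, an integer $N\ge0$ and $L\in[1,\infty]$, let
\[
 \td_{N,L}(\cT)\coloneqq\inf_{\mu_0,\dots,\mu_N\in\PI}\ \sup_{\nu\in\cT}\ \inf_{\bl\in\tL_N,\ |\bl|_1\le L}W_2\bigl(\nu,\bary\bigr).
\]
\end{definition}

The parameter $L$ is a stability constant: if each $\mu_i$ is perturbed by at most $\delta$, the barycenter moves by at most $L\delta$. Some normalization of the $\mu_i$ is necessary. Otherwise one could dilate them, add the measure $\delta_0$, and bring $|\bl|_1$ arbitrarily close to $1$ without changing the barycenter.

The width $\td_{N,L}$ is at most $1$ and is nonincreasing in $N$ and $L$. For $L=1$ the weights are nonnegative, so $d_N\le\td_{N,1}$. An element of $\cQ_1$ that is constant on the cells of a partition into $N$ intervals is a convex combination of the $N+1$ functions $\one_{(t,1)}$, where $t$ runs over the endpoints. Averaging over $N$ equal intervals therefore gives
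\begin{equation}\label{eq:classical}
 \td_{N,1}(\cT)\le N^{-1/2}.
\end{equation}

To construct barycenters it is convenient to work with linear combinations. A \emph{dictionary} of size $M$ is a family of $M$ step functions $\phi_i$. The \emph{cost} of a combination $f=\sum_ia_i\phi_i$ is $\sum_i|a_i|\,\|\phi_i\|_\BV$.

\begin{lemma}\label{lem:dict}
Fix a dictionary of size $M$. If for every $q\in\cT$ there is a combination $f$ of cost at most $B$ with $\|q-\PQ f\|\le\varepsilon$, then $\td_{2M,1+2B}(\cT)\le\varepsilon$.
\end{lemma}

\begin{proof}
The Jordan decomposition gives $\phi_i=s_ip_i-s_i'p_i'$ with $p_i,p_i'\in\cQ_1$, $s_i,s_i'\ge0$ and $s_i+s_i'=\|\phi_i\|_\BV$. So $f$ is a linear combination of $2M$ fixed elements of $\cQ_1$, with coefficients of $\ell^1$ norm at most $B$. Add the function $0$, with the weight that makes the sum of all weights equal to one.
\end{proof}

In the opposite direction, signed barycenters with bounded weights can be imitated by classical barycenters of more measures. Both main theorems of Section~\ref{sec:4} rely on this inequality.

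\begin{proposition}\label{prop:compare}
For every compact $\cT\subset\PI$, all $M,N\in\N$ and $1\le L<\infty$,
\[
 \td_{2M,1}(\cT)\le\td_{N,L}(\cT)+\frac{\sqrt{(N+1)L}}{2M}.
\]
\end{proposition}

\begin{proof}
Fix $p_0,\dots,p_N\in\cQ_1$. The nondecreasing function $u=L\sum_ip_i$ takes values in $[0,V]$, where $V=(N+1)L$. Cut $(0,1)$ at the points $j/M$ and at the points where $u$ crosses the levels $jV/M$, for $0<j<M$. This gives fewer than $2M$ open intervals. Each has length at most $1/M$, and on each the oscillation of $u$ is at most $V/M$. Let $\Pi$ denote averaging over these intervals.

Let $|\bl|_1\le L$ and $h=\PQ(\sum_i\lambda_ip_i)$. Lemma~\ref{lem:contact}(iii), with $v=\sum_i(L-\lambda_i)p_i$, shows that $u-h\in\cQ$. Hence the oscillations $o_J$ of $\bar h=\min\{1,\max\{0,h\}\}$ on the intervals $J$ satisfy $o_J\le V/M$ and $\sum_Jo_J\le1$. It follows that
\[
 \|\bar h-\Pi\bar h\|^2\le\frac14\sum_J|J|\,o_J^2\le\frac V{4M^2}.
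\]
For $q\in\cQ_1$ we have $\|q-\bar h\|\le\|q-h\|$. Finally, $\Pi\bar h$ lies in the convex hull of at most $2M$ functions $\one_{(t,1)}$ that do not depend on $\bl$.
\end{proof}

\subsection{Barycentric \texorpdfstring{$N$}{N}-width: unbounded weights}
We now complete the example of Section~\ref{sec:example} and estimate its weights.

\begin{theorem}[Three measures suffice]\label{thm:collapse}
Every compact set $\cT\subset\PR$ satisfies $\td_2(\cT)=0$, whereas $\td_1(\{\delta_0,\frac12(\delta_0+\delta_1),\delta_1\})\ge1/4$. Moreover,
\begin{equation}\label{eq:four}
 \td_{3,e^{Cm}}(\PI)\le3/m\qquad\text{for all }m\in\N.
\end{equation}
\end{theorem}

\begin{proof}
Let $K=\#\mathcal N_m$ and $R=m^2$. Use Lemma~\ref{lem:move} with $J=[0,1]$ to move the jumps of the $k$th element of $\mathcal N_m$ into $\Gamma_k$. Then add the constant $j/(Km)$ to the function with the $j$th smallest mean, for each $j\in[K]$. Every $q\in\cQ_1$ is within $3/m$ of one of the resulting functions $g_k$, and their means $b_k\in[0,2]$ are $1/(Km)$-separated.

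Define $F_{x,y}$ by \eqref{eq:plane} with $A=(Km)^2$, and let $f_{x,y}$ be its derivative. By \eqref{eq:select} and Lemma~\ref{lem:contact}(ii), $\PQ f_{b_k,b_k^2}=g_k$.

We have $f_{x,y}=f_{x,0}+Ayw$, where $w$ is the derivative of the interpolant of $t(1-t)$. The nodes are at least $1/D$ apart. Hence $\|f_{x,0}\|_\infty\le C_0AD$ for $x\in\{0,1\}$, while $|w|\le1$ and $w$ drops by at least $2/D$ at each interior node. With $Y=C_0D^2$, the functions
\[
 p_0=f_{0,-Y},\qquad p_1=f_{1,-Y},\qquad p_2=f_{0,-Y-1}
\]
therefore belong to $\cQ$, and $f_{x,y}=p_0+x(p_1-p_0)-(y+Y)(p_2-p_0)$. So each $g_k$ is a signed barycenter of $p_0,p_1,p_2$. By \eqref{eq:net}, both $|\bl|_1$ and $\|p_i\|_\infty$ are at most $B=e^{Cm}$.

The functions $p_i'=\frac12+(p_i-\frac12)/(3B)$ lie in $\cQ_1$, and $p_i=3Bp_i'+(1-3B)\frac12$. Using the $p_i'$ and the constant $\frac12$ gives weights of norm at most $6B^2$. This proves \eqref{eq:four}.

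Let $\cT\subset\PR$ be compact and $\varepsilon>0$. For large $a$, every element of $\cT$ is within $\varepsilon$ of a measure on $[-a,a]$. The functions $2ap_i-a$ then give $\td_2(\cT)\le\varepsilon+6a/m$. Let $m\to\infty$ and then $\varepsilon\to0$.

For the lower bound, take any $p_0,p_1\in\cQ$ and put $f_s=(1-s)p_0+sp_1$. The mean $b(s)$ of $\PQ f_s$ is affine in $s$. Its standard deviation
\[
 v(s)=\|\PQ(f_s-b(s))\|=\max\{\langle f_s-b(s),q\rangle:q\in\cQ,\ \|q\|\le1\}
\]
is convex in $s$. Mean and standard deviation are $1$-Lipschitz for $W_2$. Suppose that the three measures, in the order listed, were at distance less than $1/4$ from the barycenters with parameters $s_0,s_1,s_2$. Then $b(s_0)<b(s_1)<b(s_2)$, so $s_1$ lies between $s_0$ and $s_2$. But $v(s_1)>1/4>\max\{v(s_0),v(s_2)\}$, which contradicts convexity.
\end{proof}

\subsection{Greedy schemes}
We use the signed greedy scheme of \cite{DMP}, in which the weights are unrestricted.

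\begin{definition}[Greedy sequence]
Let $\cT\subset\PR$ be compact and nonempty, and let $\gamma\in(0,1]$. For a sequence $(\mu_i)_{i\ge0}$ in $\cT$ put
\[
 E_N(\nu)=\inf_{\bl\in\tL_N}W_2\bigl(\nu,\bary\bigr),\qquad\ts_N=\max_{\nu\in\cT}E_N(\nu).
\]
The sequence is weak greedy if $E_N(\mu_{N+1})\ge\gamma\ts_N$ for all $N\ge0$.
\end{definition}

\begin{theorem}[{\cite[Th.~4.1]{DMP}}]\label{thm:DMP}
Let $\beta>0$. If $\sup_NN^\beta d_N(\cT)<\infty$, then $\sup_NN^\beta\ts_N<\infty$ for every weak greedy sequence.
\end{theorem}

\section{Rates of convergence}\label{sec:4}

\subsection{Dependence of \texorpdfstring{$\td_{N,L}$ on $N$ and $L$}{the width on N and L}}
We start with the set of all measures on $[0,1]$. Put
\[
 \cE(N,L)\coloneqq\frac1{\sqrt{NL}}+\frac1{N\log2L}.
\]

\begin{theorem}[Number of measures versus size of the weights]\label{thm:tradeoff}
For all $N\ge3$ and $1\le L<\infty$,
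\begin{equation}\label{eq:tradeoff}
 c\,\cE(N,L)\le\td_{N,L}(\PI)\le C(\log2L)^3\,\cE(N,L).
\end{equation}
If $L\ge N^{26}$, the factor $(\log2L)^3$ can be omitted.
\end{theorem}

\subsubsection{Proof of the upper bounds}
We give one construction for moderate weights and one for large weights. The first uses the least-squares interpolant familiar from dual certificates in compressed sensing \cite{CT}.

\begin{lemma}\label{lem:rip}
For integers $1\le r\le n$ there is a matrix $A\in\{-1,1\}^{m\times n}$, with $m\le Cr\log(en/r)$, that has the following property. For every $S\subset[n]$ with $\#S\le r$ and every $x\in\R^S$, there is $a\in\R^m$ with $|a|_1\le2|x|_1$ and $(A^Ta)_i=x_i$ for $i\in S$.
\end{lemma}

\begin{proof}
By the restricted isometry property of random sign matrices \cite[Th.~9.2]{FR}, there is a matrix of this size whose column submatrices satisfy $A_S^TA_S\succeq\frac m2\mathrm{Id}$ whenever $\#S\le r$. Take $a=A_S(A_S^TA_S)^{-1}x$. Then $|a|_1^2\le m|a|_2^2\le2|x|_2^2$.
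\end{proof}

\begin{proposition}[Moderate weights]\label{prop:moderate}
There is $C_1\in\N$ such that, for all $k,s\in\N$ and $n=2^k$,
\[
 \td_{C_1snk^2,\;C_1nk}(\PI)\le\frac1{n\sqrt s}.
\]
\end{proposition}

\begin{proof}
\emph{The dictionary.} Divide $(0,1)$ into $sn$ equal open intervals $I_i$, and divide their indices into $s$ groups $E$ of size $n$. For $0\le\ell\le k$, the grid of level $\ell$ cuts $I_i$ into $2^\ell$ equal cells. Let $\psi_{i\ell j}$ equal $1$ on the left half of the $j$th cell, $-1$ on its right half, and $0$ elsewhere. Its primitive is a nonnegative hat function, and $\|\psi_{i\ell j}\|_\BV\le4$. Put $z_{i\ell}=\sum_j\psi_{i\ell j}$. The primitive $Z_{i\ell}$ of $z_{i\ell}$ vanishes outside $I_i$, and on $I_i$ it is the distance to the grid of level $\ell$. In particular, it is nonincreasing in $\ell$.

For $\ell<k$, let $A^\ell$ be the matrix of Lemma~\ref{lem:rip} with $r=n2^{-\ell}$. It has at most $Cn2^{-\ell}k$ rows, and for each group $E$ we index its columns by $E$. The dictionary consists of the functions $\one_{(t,1)}$ with $t$ the left endpoint of some $I_i$, of all the $z_{i\ell}$, and of the functions
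\begin{equation}\label{eq:rows}
 \sum_{i\in E}A^\ell_{bi}\,\psi_{i\ell j}
\end{equation}
for all groups $E$, all $\ell<k$, all $j\in[2^\ell]$ and all rows $b$. Its size is at most $Csnk^2$.

\emph{The approximant.} Let $q\in\cQ_1$ have oscillation $\rho_i$ on $I_i$, and put $\rho_E=\sum_{i\in E}\rho_i$. Let $\ell_i\in\{0,\dots,k\}$ be minimal with $2^{\ell_i}\ge n\rho_i$. Define $g\in\cQ_1$ by averaging $q$, on each $I_i$, over the cells of level $\ell_i$. Since $\sum_i\rho_i\le1$,
\[
 \|q-g\|^2\le\sum_i\frac{\rho_i^2}{sn2^{\ell_i}}\le\frac1{sn^2}.
\]
The Haar expansion of $g$ reads
\[
 g=g_0+\sum_i\sum_{\ell<\ell_i}\sum_jx_{i\ell j}\psi_{i\ell j},\qquad\sum_j|x_{i\ell j}|\le\rho_i .
\]
Here $g_0\in\cQ_1$ is constant on each $I_i$, so it has cost at most $1$.

\emph{The combination.} Fix $E$, $\ell<k$ and $j$. If $\ell_i>\ell$ then $\rho_i>2^\ell/n$, so the set $S=\{i\in E:\ell_i>\ell\}$ has at most $n2^{-\ell}$ elements. Apply Lemma~\ref{lem:rip} to $(x_{i\ell j})_{i\in S}$. We obtain a combination $\sum_{i\in E}y_{i\ell j}\psi_{i\ell j}$ of the functions \eqref{eq:rows}, of cost at most $8n\sum_{i\in S}|x_{i\ell j}|$, with
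\[
 y_{i\ell j}=x_{i\ell j}\quad(i\in S),\qquad|y_{i\ell j}|\le|a|_1\le2\rho_E\quad(i\in E).
\]
Set
\[
 f=g_0+\sum_i\sum_{\ell<k}\sum_jy_{i\ell j}\psi_{i\ell j}+\sum_E\sum_{i\in E}2k\rho_E\,z_{i\ell_i}.
\]
On $I_i$, with $i\in E$, the unwanted terms are those with $\ell\ge\ell_i$. The primitive of their sum is at most $2\rho_E\sum_{\ell_i\le\ell<k}Z_{i\ell}\le2k\rho_EZ_{i\ell_i}$ in absolute value. Hence
\[
 0\le F-G\le4k\rho_EZ_{i\ell_i}\qquad\text{on }\overline{I_i}.
\]
This gives \eqref{eq:contact}, so $\PQ f=g$.

Since $2^{\ell_i}\le1+2n\rho_i$, we have $\sum_{i\in E}\|z_{i\ell_i}\|_\BV\le12n$. The cost of $f$ is thus at most $1+8nk+24nk$, and Lemma~\ref{lem:dict} applies.
\end{proof}

The second construction performs a selection like \eqref{eq:select} independently on about $n$ intervals adapted to $q$.

\begin{proposition}[Large weights]\label{prop:large}
For all $m,n\in\N$,
\[
 \td_{32n,\;n^{25}e^{Cm}}(\PI)\le\frac3{nm}.
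\]
\end{proposition}

\begin{proof}
\emph{The dictionary.} A \emph{label} is a triple $(r,J,\pi)$, where $r\in[2n+1]$, $J\subset[0,1]$ is a closed interval with distinct endpoints in $n^{-2}\Z$, and $\pi\in\mathcal N_m$. Number the labels by $k\in[K]$, so that $K\le3n^5e^{Cm}$, and use \eqref{eq:grids} with $R=n^2m^2$. For the label $(r,J,\pi)$ with number $k$, rescale the variable of $\pi$ to $J$, and extend by $0$ on the left and $1$ on the right. Lemma~\ref{lem:move} turns this function into a step function $g_k$ with jumps in $Z_k=\Gamma_k\cap J$. The error is at most $1/(nm)\le|J|^{1/2}/m$.

We use piecewise affine functions with nodes $\{0,1\}\cup\bigcup_kZ_k$. For each $r$ take the five functions whose values at $t\in Z_k$ are
\[
 1,\qquad t,\qquad G_k(t),\qquad k,\qquad k^2
\]
if label $k$ has first entry $r$, and which vanish at all other nodes. Take also the function equal to $1$ at the node $1$ and to $0$ at the others. The derivatives of these functions form a dictionary of size $10n+6\le16n$.

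\emph{The approximant.} Let $q:[0,1]\to[0,1]$ be nondecreasing. The function $\lfloor nq\rfloor$ is nonconstant on at most $n$ closed cells of the grid $n^{-2}\Z$. These cells and the maximal runs of the other cells divide $[0,1]$ into intervals $J_r=[u_{r-1},u_r]$, $1\le r\le\bar r$, with $\bar r\le2n+1$. Put $a_r=q(u_{r-1})$ and $b_r=q(u_r)-a_r$. For each $r$, either $|J_r|=n^{-2}$ or $b_r\le1/n$. Hence $\sum_rb_r^2|J_r|\le2/n^2$.

By \eqref{eq:net} there is a label $(r,J_r,\pi_r)$, with number $k_r$, such that
\[
 \|q-a_r-b_rg_{k_r}\|_{L^2(J_r)}\le2b_r|J_r|^{1/2}/m.
\]
Let $g=a_r+b_rg_{k_r}$ on $J_r$. Then $g\in\cQ_1$ jumps only in $\bigcup_rZ_{k_r}$, and $\|q-g\|^2\le8/(nm)^2$. On $J_r$ we have $G(t)=c_r+a_rt+b_rG_{k_r}(t)$, where $c_r=G(u_{r-1})-a_ru_{r-1}\in[-1,0]$.

\emph{The combination.} Put $F(0)=0$ and $F(1)=G(1)$. If $t\in Z_k$ and label $k$ has first entry $r$, put
\[
 F(t)=\begin{cases}c_r+a_rt+b_rG_k(t)+2(k-k_r)^2&\text{if }r\le\bar r,\\ 1&\text{if }r>\bar r.\end{cases}
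\]
Then $F=G$ on each $Z_{k_r}$, and $F\ge1\ge G$ at all other interior nodes. So the derivative $f$ of the interpolant satisfies $\PQ f=g$.

Expanding the square writes $F$ as a sum of at most $16n$ multiples of the functions above, each multiple being bounded by $4K^2$. A piecewise affine function $\Phi$ with nodes in $D^{-1}\Z$ satisfies $\|\Phi'\|_\BV\le4D^2\|\Phi\|_\infty$. The cost of $f$ is therefore at most
\[
 CnK^2D^2\le Cn^5m^4K^4\le n^{25}e^{Cm},
\]
and Lemma~\ref{lem:dict} applies.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:tradeoff}]
If $\min\{N,L\}<2C_1$, the upper bound in \eqref{eq:tradeoff} follows from \eqref{eq:classical}. Otherwise let $k\ge1$ be maximal such that $n=2^k$ satisfies $C_1nk\le L$ and $C_1nk^2\le N$, and let $s=\lfloor N/(C_1nk^2)\rfloor$. Then $k\le\log_2L$ and $n\ge c\min\{L/k,N/k^2\}$. Proposition~\ref{prop:moderate} gives
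\[
 \td_{N,L}(\PI)\le\frac{Ck}{\sqrt{nN}}\le C\Bigl(\frac{k^{3/2}}{\sqrt{NL}}+\frac{k^2}N\Bigr)\le C(\log2L)^3\,\cE(N,L).
\]

Now let $L\ge N^{26}$. Let $C_2$ be the larger of the constants in \eqref{eq:four} and Proposition~\ref{prop:large}, and put $m=\lfloor\log L/(26C_2)\rfloor$. Then $N^{25}e^{C_2m}\le L$. If $m=0$, both $N$ and $L$ are bounded and there is nothing to prove. Otherwise use \eqref{eq:four} if $N<32$, and Proposition~\ref{prop:large} with $n=\lfloor N/32\rfloor$ if $N\ge32$. In both cases $\td_{N,L}(\PI)\le C/(N\log2L)$.
\end{proof}

\subsubsection{Proof of the lower bound}
We first recall the standard argument showing that $\td_{k,1}(\PI)\ge1/(4\sqrt k)$. Suppose that $\cQ_1$ lies within $\varepsilon$ of an affine space of dimension at most $k$. The indicators of the $2k$ equal subintervals of $(0,1)$ are differences of elements of $\cQ_1$, so they lie within $2\varepsilon$ of a linear space of dimension at most $k$. They are orthogonal with squared norm $1/(2k)$, so their squared distances to that space add up to at least $1/2$. Thus $8k\varepsilon^2\ge1/2$.

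Proposition~\ref{prop:compare} with $M=\lceil32(N+1)L\rceil$ now gives
\begin{equation}\label{eq:lower1}
 \td_{N,L}(\PI)\ge\frac1{4\sqrt{2M}}-\frac1{8\sqrt{2M}}\ge\frac c{\sqrt{NL}}.
\end{equation}

For the second term, associate with $w\in\{0,1\}^k$ the element of $\cQ_1$ equal to $(i-1+w_i)/k$ on the $i$th of $k$ equal intervals. By the Gilbert--Varshamov bound there are at least $e^{k/8}$ words at mutual Hamming distance at least $k/4$. The corresponding functions are $1/(2k)$-separated.

For $p_i\in\cQ_1$, the map $\bl\mapsto\PQ(\sum_i\lambda_ip_i)$ is $1$-Lipschitz from $\ell^1$ to $L^2$. So if $\td_{N,L}(\PI)<1/(6k)$, the $\ell^1$ ball of radius $L$ in $\R^{N+1}$ contains at least $e^{k/8}$ points that are $1/(6k)$-separated. Comparing volumes gives
\[
 e^{k/8}\le(1+12kL)^{N+1}.
\]
This fails for $k=\lceil CN\log(2NL)\rceil$ with $C$ large. Hence $\td_{N,L}(\PI)\ge c/(N\log(2NL))$, which is at least $c/(N\log2L)$ if $L\ge N$. If $L<N$, the same bound follows from \eqref{eq:lower1}. This completes the proof of Theorem~\ref{thm:tradeoff}.\qed

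\subsection{Comparison of \texorpdfstring{$\td_{N,L}$ and $\ts_N$}{the width and the greedy error}}
We turn to the second half of the question. In view of \eqref{eq:classical}, only exponents $\alpha\ge1/2$ are of interest.

\begin{theorem}[Optimal greedy exponent]\label{thm:greedy}
Let $\alpha\ge1/2$, $\beta>0$ and $L\in[1,\infty]$. Implication \eqref{eq:impl} holds for all nonempty compact sets $\cT\subset\PI$ and all weak greedy sequences if and only if
\[
 \beta\le\begin{cases}\alpha&\text{if }L=1,\\[2pt] \dfrac{2\alpha}{2\alpha+1}&\text{if }1<L<\infty,\\[8pt] 1/2&\text{if }L=\infty.\end{cases}
\]
For each larger $\beta$ there is a compact set on which \eqref{eq:impl} fails for every sequence $(\mu_i)$ in $\cT$.
\end{theorem}

\subsubsection{Proof of the rates}
By Theorem~\ref{thm:DMP} and the inequality $d_N\le\td_{N,1}$, it suffices to show that $\td_{N,1}(\cT)$ decays at the stated rate. For $L=1$ this is the hypothesis, and for $L=\infty$ it is \eqref{eq:classical}. For $1<L<\infty$, Proposition~\ref{prop:compare} with $N=\lceil M^{2/(2\alpha+1)}\rceil$ gives
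\[
 \td_{2M,1}(\cT)=O\bigl(N^{-\alpha}+\sqrt N/M\bigr)=O\bigl(M^{-2\alpha/(2\alpha+1)}\bigr),
\]
as required.\qed

\subsubsection{Sharpness in the extreme cases}
Let $\cK_\alpha\subset\cQ_1$ be the closure of
\[
 \bigl\{2^{-\ell(\alpha-1/2)}\one_{(t,1)}:\ \ell\in\N,\ t\in2^{-\ell}\Z\cap[0,1]\bigr\}.
\]
It is compact because $\cQ_1$ is. The convex hull of the functions $\one_{(t,1)}$, $t\in2^{-k}\Z\cap[0,1]$, contains the elements with $\ell\le k$ and is within $2^{-k\alpha}$ of the others. So $\td_{N,1}(\cK_\alpha)=O(N^{-\alpha})$.

Any $N+1$ elements of $\cK_\alpha$ have at most $N+1$ jump points in total. By Lemma~\ref{lem:contact}(i), their signed barycenters have no others. Choose $\ell$ with $N+2\le2^{\ell-1}<2(N+2)$. All these barycenters are then constant on a common dyadic interval of length $2^{1-\ell}$. The element of level $\ell$ that jumps at its midpoint is at distance at least $2^{-\ell\alpha-1/2}$ from them. Thus $\inf_NN^\alpha\ts_N>0$ for every sequence.

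This settles the cases $L=1$ and $\alpha=1/2$. It also settles $L=\infty$, since $\td_{3,\infty}(\cK_{1/2})=0$ by \eqref{eq:four}.

\subsubsection{Sharpness for \texorpdfstring{$1<L<\infty$}{finite L greater than one}}
Let $\alpha>1/2$ and $\beta>2\alpha/(2\alpha+1)$. For an integer $s\ge\alpha$, define $p>0$ by
\begin{equation}\label{eq:p}
 s+1=\alpha+p(\alpha-\tfrac12).
\end{equation}
As $s\to\infty$, the ratio $\alpha(p+1)/(p+s)$ tends to $2\alpha/(2\alpha+1)$. We fix $s$ so large that
\begin{equation}\label{eq:s}
 \beta(p+s)>\alpha(p+1).
\end{equation}
From now on, constants may depend on $\alpha$ and $s$.

We will build staircases in which the shape of each step is determined by $s$ signs. With a suitable dictionary, the projection can test these signs one at a time. Combinations of the staircases themselves, in contrast, will have to reproduce the product of the signs. Put $\cA=\{-1,1\}^s$ and $\chi(a)=a_1\cdots a_s$. The two lemmas that provide the shapes and the signs are proved in Appendix~\ref{sec:app}.

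\begin{lemma}\label{lem:shapes}
There are $D\in\N$, $\kappa>0$ and step functions $\pi_a\in\cQ_1$, $a\in\cA$, with the following properties.
\begin{enumerate}[(i)]
\item Each $\pi_a$ has mean $1/2$, with $\pi_a(0+)=0$ and $\pi_a(1-)=1$. The sets $Z_a$ of jump points of the $\pi_a$ are pairwise disjoint subsets of $D^{-1}\Z$.
\item Each $Z_a$ contains points $u_a<v_a<w_a$ such that the functional
\[
 \Delta_a\phi=\frac1{w_a-v_a}\int_{v_a}^{w_a}\phi-\frac1{v_a-u_a}\int_{u_a}^{v_a}\phi
\]
satisfies $\Delta_a\pi_b=\kappa(2+\chi(b))$ for all $b\in\cA$.
\end{enumerate}
\end{lemma}

For a matrix $x\in\{-1,1\}^{s\times n}$ and $I\in[n]^s$, write $x_I=(x_{1,I_1},\dots,x_{s,I_s})\in\cA$ and $\chi_I(x)=\chi(x_I)$.

\begin{lemma}\label{lem:signs}
There is $n_0\in\N$ such that, for $n\ge n_0$ and $m=n^{s+1}$, there are $x^1,\dots,x^m\in\{-1,1\}^{s\times n}$ with the following property. For every $I\in[n]^s$ and every
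\[
 P\in\chi_I+\operatorname{span}\bigl(\{1\}\cup\{\chi_{I'}:I'\ne I\}\bigr),
\]
we have $|P(x^j)|\ge1$ for at least $2^{-s-1}m$ indices $j$.
\end{lemma}

For $n\ge n_0$ put $m=n^{s+1}$ and $K=\lfloor n^p\rfloor$. By \eqref{eq:p},
\begin{equation}\label{eq:sizes}
 (Kn)^\alpha\le m\sqrt K\le n^{\alpha(p+1)}.
\end{equation}
Divide $(0,1)$ into $mK$ equal \emph{slots}, labelled by $(j,k)\in[m]\times[K]$ in lexicographic order. Let $\tau\in(0,1)$ be the increasing affine coordinate on each slot. For $k\in[K]$ and $I\in[n]^s$, let $g_{k,I}$ be the unique element of $\cQ_1$ such that, for all $j\in[m]$,
\[
 g_{k,I}=\frac{j-1+\pi_a(\tau)}m\quad\text{on the slot }(j,k),\qquad\text{where }a=x^j_I .
\]
Outside these slots $g_{k,I}$ is locally constant and does not depend on $I$. Let $\cS_n$ be the set of these $Kn^s$ functions.

\begin{lemma}\label{lem:block}
For all $n\ge n_0$ and $M\in\N$ there is a dictionary of size at most $M$ with the following property. For every $g\in\cS_n$ there is a combination $f$ of cost at most $C$ such that $\PQ f\in\cS_n$ and $\|g-\PQ f\|\le CM^{-\alpha}$.
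\end{lemma}

\begin{proof}
Let $M\le K$. Split $[K]$ into at most $M$ runs of at most $2K/M$ consecutive indices, and put one $g_{k,I}$ from each run into the dictionary. Two functions from the same run differ by at most $1/m$, and only on a set of measure at most $2/M$. By \eqref{eq:sizes} we have $m\ge K^{\alpha-1/2}\ge M^{\alpha-1/2}$, so the error is at most $\sqrt2/(m\sqrt M)\le\sqrt2M^{-\alpha}$.

If $K<M<K(sn+1)$, keep the dictionary used for $M=K$. The error is at most $\sqrt2(Kn)^{-\alpha}\le CM^{-\alpha}$.

It remains to represent $\cS_n$ exactly with $K(sn+1)$ functions. Let $\Pi_a$ be the primitive of $\pi_a$. We define piecewise affine functions of $\tau$ with nodes $\{0,1\}\cup\bigcup_bZ_b$. Let $\Phi(0)=0$, $\Phi(1)=1/2$, and $\Phi=\Pi_b$ on $Z_b$. For $r\in[s]$ and $\sigma=\pm1$, let $\Psi_r^\sigma$ equal $1$ on the sets $Z_b$ with $b_r\ne\sigma$, and $0$ at all other nodes. For $b\ne a$ the sum $\sum_r\Psi_r^{a_r}$ is at least $1$ on $Z_b$. Hence
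\begin{equation}\label{eq:hamming}
 \Phi+\sum_{r=1}^s\Psi_r^{a_r}\ge\Pi_a,\qquad\text{with equality on }Z_a\cup\{0,1\}.
\end{equation}

Let $\phi_k$ equal $(j-1+\Phi'(\tau))/m$ on each slot $(j,k)$, and let it agree with the $g_{k,I}$ elsewhere. For $r\in[s]$ and $i\in[n]$, let $\psi_{k,r,i}$ equal $(\Psi_r^\sigma)'(\tau)/m$, with $\sigma=x^j_{r,i}$, on each slot $(j,k)$, and let it vanish elsewhere. These $K(sn+1)$ functions have $\BV$ norm at most $C$, since each of the $m$ slots contributes at most $C/m$. By \eqref{eq:hamming}, the functions $f=\phi_k+\sum_r\psi_{k,r,I_r}$ and $g_{k,I}$ satisfy \eqref{eq:contact}. So $\PQ f=g_{k,I}$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:greedy}]
For $\ell\in\N$ put $n_\ell=n_0+2^{\ell^2}$, $U_\ell=(2^{-\ell},2^{1-\ell})$ and $e_\ell=\one_{(2^{1-\ell},1)}$. Let $T_\ell\phi(t)=\phi(2^\ell t-1)$ on $U_\ell$, and $T_\ell\phi=0$ elsewhere. For a constant $\theta\in(0,1]$ chosen below, define
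\[
 \cT=\{\theta\}\cup\bigl\{\theta(T_\ell g+e_\ell):\ \ell\in\N,\ g\in\cS_{n_\ell}\bigr\}\subset\cQ_1 .
\]
There are finitely many elements of level $\ell$, and they lie within $2^{(1-\ell)/2}$ of the constant $\theta$. So $\cT$ is compact.

\emph{The width.} If $f$ is a step function and $\PQ f=g\in\cS_{n_\ell}$, then \eqref{eq:contact} shows that $\PQ(T_\ell f+e_\ell)=T_\ell g+e_\ell$. Also, $\|T_\ell\phi\|_\BV\le2\|\phi\|_\BV$.

Given $M\in\N$, form a dictionary as follows. For each $\ell\le\sqrt M$, take $e_\ell$ and the image under $T_\ell$ of the dictionary of Lemma~\ref{lem:block} for $\cS_{n_\ell}$, with size $\lfloor M/\ell^2\rfloor$. Add the constant $1$. The total size is at most $5M$.

The error on a level $\ell\le\sqrt M$ is at most $C2^{-\ell/2}(\ell^2/M)^\alpha$. On a level $\ell>\sqrt M$, the constant $\theta$ gives an error of at most $2^{(1-\ell)/2}$. Both bounds are at most $CM^{-\alpha}$. All costs are at most $C_3\theta$, with $C_3$ independent of $\theta$ and $M$. Since $L>1$, we can choose $\theta$ with $1+2C_3\theta\le L$. Lemma~\ref{lem:dict} then gives $\td_{N,L}(\cT)=O(N^{-\alpha})$.

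\emph{The error of any selection.} Fix $\ell$, and let $n=n_\ell$, with $m$ and $K$ as above. Put $N_\ell=Kn^s-2$ and select any $N_\ell+1$ elements of $\cT$. Some element of level $\ell$, say the one with indices $(k,I)$, is not selected. Let $f$ be an affine combination of the selected elements, and let $h=\PQ f$.

Restrict $f$ and $h$ to $U_\ell$, rescale this interval to $(0,1)$, and divide by $\theta$, keeping the same names. The elements of $\cT$ that are not of level $\ell$ are constant on $U_\ell$, so
\[
 f=\text{const}+\sum_{(k',I')\ne(k,I)}\lambda_{k',I'}\,g_{k',I'}.
\]
By Lemma~\ref{lem:contact}(i), $h$ jumps only in $(DmK)^{-1}\Z$, and $f$ and $h$ have the same integral between any two jump points of $h$.

Fix $\eta>0$ such that $2\eta$ is smaller than $\kappa$ and than every jump of every $\pi_a$. Suppose that
\begin{equation}\label{eq:good}
 |h-g_{k,I}|\le\eta/m\qquad\text{a.e. on the slot }(j,k),
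\end{equation}
and put $a=x_I^j$. In the coordinate $\tau$ of this slot, $h$ must jump at $u_a$, $v_a$ and $w_a$. Hence $\Delta_af=\Delta_ah$, and therefore
\[
 |\Delta_a(g_{k,I}-f)|=|\Delta_a(g_{k,I}-h)|\le2\eta/m<\kappa/m.
\]
The functions $g_{k',I'}$ with $k'\ne k$ are constant on this slot. So Lemma~\ref{lem:shapes}(ii) gives
\[
 \Delta_a(g_{k,I}-f)=\frac\kappa mP(x^j),\qquad P=2+\chi_I-\sum_{I'\ne I}\lambda_{k,I'}(2+\chi_{I'}).
\]
Thus \eqref{eq:good} implies $|P(x^j)|<1$. The polynomial $P$ does not depend on $j$, so by Lemma~\ref{lem:signs}, \eqref{eq:good} fails for at least $2^{-s-1}m$ indices $j$. For each of them it fails on an interval of length $(DmK)^{-1}$. Consequently
\[
 \|h-g_{k,I}\|^2\ge2^{-s-1}m\cdot\frac{\eta^2}{m^2}\cdot\frac1{DmK}=\frac c{m^2K}.
\]

Undoing the rescaling and using \eqref{eq:sizes}, we find that every sequence in $\cT$ satisfies
\[
 N_\ell^\beta\,\ts_{N_\ell}\ge c\,\theta\,2^{-\ell/2}\,n_\ell^{\,\beta(p+s)-\alpha(p+1)},
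\]
where $c$ may now also depend on $\beta$. By \eqref{eq:s} and $n_\ell\ge2^{\ell^2}$, the right-hand side tends to infinity with $\ell$.
\end{proof}

\section{Conclusion}
On the line, the signed barycentric width with $N\ge2$ is informative only when the weights are bounded. With a bound $L$, there are two regimes for $\PI$. Up to $L\approx N$, enlarging the weights is as effective as adding measures, apart from logarithms. Beyond that point the gain is only logarithmic in $L$. Snapshots cannot in general recover the benefit of negative weights: for every finite $L>1$, the guaranteed greedy exponent is $2\alpha/(2\alpha+1)$, which stays below $1$.

We have not determined whether a logarithmic factor is needed in \eqref{eq:tradeoff} for $L<N^{26}$, and we made no attempt to optimize the exponent $26$.

\appendix
\section{Construction of the shapes and the signs}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:shapes}]
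Choose pairwise disjoint intervals $[u_a,w_a]\subset(0,\frac12)$, $a\in\cA$, with rational endpoints. In $(u_a,w_a)$ choose distinct rational points $z_{ab}$, $b\in\cA$, and put $v_a=z_{aa}$. The function $\vartheta_a(z)=\Delta_a\one_{(z,1)}$ is the hat function with peak at $v_a$. It is positive on $(u_a,w_a)$ and zero elsewhere.

Define a measure $\rho_b$ as follows. For each $a\in\cA$, put the mass $\kappa(2+\chi(b))/\vartheta_a(z_{ab})$ at $z_{ab}$. Here $\kappa>0$ is so small that, for every $b$, these masses add up to less than $1/2$. Complete the total to $1/2$ with equal masses at $u_b$ and $w_b$. Then add the mirror image under $z\mapsto1-z$.

The $\rho_b$ are probability measures with mean $1/2$ and pairwise disjoint finite supports of rational points. Their distribution functions $\pi_b$ satisfy (i), with $D$ a common denominator. The only atom of $\rho_b$ in $(u_a,w_a)$ is $z_{ab}$, so $\Delta_a\pi_b=\int\vartheta_a\,d\rho_b=\kappa(2+\chi(b))$.
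\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
We begin with a standard estimate of Schwartz--Zippel type. Let $x$ be uniformly distributed on $\{-1,1\}^{s\times n}$, and condition on all entries other than the $s$ entries of $x_I$. The constant $1$ and each $\chi_{I'}$ with $I'\ne I$ are independent of at least one of these $s$ entries. So the conditional mean of $P\chi_I$ is $1$, and $|P|\ge1$ for at least one of the $2^s$ values of $x_I$. Therefore
\[
 \mathbb P\bigl(|P(x)|\ge1\bigr)\ge2^{-s}.
\]

All the polynomials $P$, for all $I$, lie in one vector space of dimension $v=n^s+1$ that contains the constants. The sets $\{Q\ge0\}$, with $Q$ in this space, form a class of VC dimension at most $v$ \cite[Th.~13.9]{DGL}. By Sauer's lemma they cut out at most $(m+1)^v$ subsets of any $m$ points. Each set $\{|P|\ge1\}$ is a union of two such sets, so the sets $\{|P|\ge1\}$ cut out at most $(m+1)^{2v}$ subsets.

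Let $x^1,\dots,x^m$ be independent and uniform. By the Vapnik--Chervonenkis inequality \cite[Th.~12.5]{DGL}, the probability that the empirical frequency of some set $\{|P|\ge1\}$ differs from its probability by more than $\delta$ is at most
\[
 8(m+1)^{2v}e^{-m\delta^2/32}.
\]
For $\delta=2^{-s-1}$ and $m=n^{s+1}$, this tends to $0$ as $n\to\infty$. So a sample with the required property exists for all large $n$.
\end{proof}

\end{document}
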